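# A counting proof of the lower bound for (s,t) cuts with submodular edge weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum (s,t) cut problem becomes hard to approximate when the sum of edge weights is replaced by a nonnegative, monotone submodular function given by a value oracle. Jegelka and Bilmes showed that on $n$ nodes, for fixed $\epsilon,\delta>0$, a factor better than $n^{1/3-\epsilon}/(1+\delta)$ takes exponentially many queries, even with randomization. We give a short, self-contained proof. It keeps their family of instances, but replaces both the analysis of the worst query size and the concentration inequality by one count of subsets. The same count yields their later result that polynomially many queries cannot achieve a factor $o(\sqrt{n/\log n})$.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with $n$ nodes and two terminals $s,t$. An (s,t) cut is the set of edges between $X$ and $V\setminus X$, for some $X\subset V$ with $s\in X$ and $t\notin X$. The edge-submodular (ES) (s,t) cut problem asks for a cut of least cost under a nonnegative, monotone submodular function $f:2^E\to\mathbb R$. Submodularity means that the gain $f(Q\cup\{e\})-f(Q)$ of an edge $e\notin Q$ never increases as $Q$ grows. If, in addition, $f(\emptyset)=0$ and all gains are 0 or 1, then $f$ is a matroid rank function.

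An algorithm knows $G$, $s$ and $t$, and learns about $f$ by querying values $f(Q)$. It may be adaptive and randomized. We say that it *achieves factor* $\alpha$ if, on every input, its cut costs at most $\alpha$ times the optimum, either with probability at least $1/2$ or in expectation. We count its expected number of queries on the worst input, so our lower bounds also hold for worst-case query counts.

Jegelka and Bilmes [1] proved that factors below roughly $n^{1/3}$ require exponentially many queries. In Section 2 we prove their theorem from two observations about a cheap cut hidden at random. A large query has the same value wherever the cut lies, and a small query has too few subsets of a suitable size for one of them to be likely to lie inside the cut. Section 3, which the proof does not use, shows that on the hard graph the resulting exponent is optimal up to a logarithmic factor.

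The closest earlier work is [1] and its journal version [2], which raises the threshold for polynomial-time algorithms to $\sqrt{n/\log n}$. Both proofs first determine the query size that is most likely to reveal the hidden cut. They then apply a tail bound, Hoeffding's in [1] and Chernoff's in [2]. We take the graph and the random cut from these papers. The pair of cost functions goes back to Goemans et al. [3] and Svitkina and Fleischer [4]. Following an algorithm's run on a fixed reference function is also standard; see [5] and Lemma 2.1 of [4]. Our union bound over subsets is the one commonly used for the maximum load of balls in bins [6, Chapter 5]. Related constructions give lower bounds for representing all minimum ES cuts [7] and for costs of bounded curvature [8]. Our contribution is the simpler analysis, which invokes no result from these works.

## 2 Hardness

The result to be proved is Theorem 1 of [1]. We state it with an explicit exponent.

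**Theorem 1** (Lower bound of Jegelka and Bilmes)**.** *Fix $0<\epsilon<1/3$ and $\delta>0$. A randomized algorithm that achieves a factor better than $n^{1/3-\epsilon}/(1+\delta)$ for ES (s,t) cuts with nonnegative, monotone costs makes $2^{\Omega(n^{1/3+2\epsilon})}$ value queries.*

For $\epsilon\ge 1/3$ the factor is below 1, so no such algorithm exists. For $\epsilon<1/3$, the proof in [1] gives an exponent of order $n^{3\epsilon}$, which is smaller than the one above. We obtain Theorem 1 by substitution into the following bound.

**Theorem 2** (Explicit query bound)**.** *Let $\alpha,b,n$ be positive integers with $n\ge 48\alpha^2b$. There is a planar graph with $n$ nodes on which every randomized algorithm that achieves factor $\alpha$ for all matroid rank costs makes at least $2^{b-1}-1$ value queries.*

### 2.1 Lower bound by counting

*Proof of Theorem 2.* Let $\ell=2\alpha b$ and $k=24\alpha$. Join $s$ to $t$ by $\ell$ internally disjoint paths with $k$ edges each (Figure 1). This uses $\ell(k-1)+2\le k\ell\le n$ nodes; lengthen one path to use up the rest. Every (s,t) cut meets every path, so it has at least $\ell$ edges. Let $R$ be the random cut that consists of one edge from each path, chosen uniformly and independently.

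```
      .---o---o===o---o---.
     /                     \
    s-----o===o---o---o-----t
     \                     /
      '---o---o---o===o---'
```
Figure 1: The ladder graph of [1]. Doubled edges form the hidden cut $R$.

**The costs.** Define
$$h(Q)=\min\{|Q|,\ \ell\},\qquad f_R(Q)=\min\{h(Q),\ b+|Q\setminus R|\}.$$
Under $f_R$, an edge $e\notin Q$ has gain 0 if $f_R(Q)=\ell$, or if $e\in R$ and $|Q\cap R|\ge b$. Otherwise it has gain 1. Both conditions for gain 0 persist as $Q$ grows, so $f_R$ is a matroid rank function. The same holds for $h=f_\emptyset$. Every cut costs $\ell$ under $h$, whereas $f_R(R)=b$.

**One query.** We claim that every fixed $Q\subseteq E$ satisfies
$$P\big(f_R(Q)\ne h(Q)\big)\le 2^{-b}. \tag{1}$$
The two values differ only if $b+|Q\setminus R|$ is smaller than both $\ell$ and $|Q|$. Since $|R|=\ell$, the first inequality forces $|Q|<2\ell$. The second forces $R$ to contain a $b$-element subset of $Q$. A set $Q$ with $|Q|<2\ell$ has at most
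$$\frac{(2\ell)^b}{b!}\ \le\ \Big(\frac{6\ell}{b}\Big)^b=\Big(\frac k2\Big)^b$$
such subsets, because $b^b/b!\le\exp(b)\le 3^b$. Each subset lies in $R$ with probability at most $k^{-b}$: its edges must be on $b$ different paths, and each must be the edge chosen on its path. A union bound gives (1).

**All queries.** Let $q$ be the expected number of queries that the algorithm makes on $h$. Fix its random bits, run it on $h$, and list its queries together with its output cut $C$. This list does not depend on $R$. If $f_R$ agrees with $h$ on the whole list, then the run on $f_R$ receives the same answers and returns the same cut, at cost $f_R(C)=h(C)=\ell$. Summing (1) over the list and averaging over the random bits gives
$$P(\text{the output on } f_R \text{ costs less than }\ell)\ \le\ (q+1)\,2^{-b}. \tag{2}$$

For every $R$, however, the output on $f_R$ costs at most $\alpha f_R(R)=\ell/2$, either with probability at least $1/2$ or in expectation. Costs are nonnegative, so in both cases the left side of (2) is at least $1/2$. Hence $q\ge 2^{b-1}-1$. ∎

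*Proof of Theorem 1.* The algorithm achieves factor $\alpha=\lceil n^{1/3-\epsilon}\rceil\le 2n^{1/3-\epsilon}$. For large $n$, apply Theorem 2 with $b=\lfloor n/(48\alpha^2)\rfloor\ge\lfloor n^{1/3+2\epsilon}/192\rfloor$. ∎

If instead $\alpha=o(\sqrt{n/\log n})$, the same choice of $b$ is $\omega(\log n)$, so the number of queries is superpolynomial. This is the lower bound of [2]. The success probability $1/2$ is not essential: for success probability $p$, inequality (2) gives $q\ge p\,2^b-1$.

### 2.2 Comparison with the earlier proofs

The proofs in [1, 2] reach their version of (1) in three steps:

1. Two monotonicity arguments, one for $|Q|\le\ell$ and one for $|Q|\ge\ell$, show that the probability of a difference is largest at $|Q|=\ell$.
2. The overlap $|Q\cap R|$ is written as a sum of independent variables whose means depend on how $Q$ is spread over the paths, and its expectation is computed.
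3. A concentration inequality bounds the upper tail of this sum.

The proof above needs none of these. The condition $|Q|<2\ell$ is read off the definition of $f_R$, and it spares us any comparison between different queries. The count does not depend on how $Q$ is spread over the paths. Both estimates are crude, but together they lose only a constant factor for each of the $b$ edges. Lengthening the paths by a constant factor absorbs this loss. The proof also verifies submodularity and handles adaptive algorithms directly, where [1] refers to [3] for the former and [2] refers to [4] for the latter.

We do not claim the exponent $\Omega(n/\alpha^2)$ as new. The Chernoff calculation in [2] gives the same order once its parameters are adjusted.

## 3 An approximation algorithm for the ladder graph

A finer analysis of this graph could gain little. Take $\ell=2\alpha b$ paths with exactly $k=24\alpha$ edges each; the proof of Theorem 2 applies to this graph as well. Let $f$ be any nonnegative, monotone submodular cost, with optimal cut $A^*$.

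Split the paths into $\alpha$ groups of $2b$. For group $i$, query all $k^{2b}$ ways of choosing one edge per path, and let $C_i$ be the cheapest choice. The cut $A^*$ contains one of these choices, so $f(C_i)\le f(A^*)$ by monotonicity. The union of the $C_i$ is a cut. Nonnegative submodular functions are subadditive, and therefore
$$f\Big(\bigcup_i C_i\Big)\le\sum_i f(C_i)\le\alpha f(A^*).$$
The number of queries needed to achieve factor $\alpha$ on this graph thus lies between $2^{b-1}-1$ and $\alpha(24\alpha)^{2b}=2^{O(b\log(2\alpha))}$.
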